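\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof of $\varphi$-Synchronization for Nonlinear Networks with Switching Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Meng, Shi, Hong and Johansson studied diffusively coupled agents whose inherent dynamics has a convex Lyapunov function $\varphi$. Assuming a dwell time and arc weights between two positive constants, they proved that the values of $\varphi$ at all agents approach a common limit if the switching graph is uniformly jointly strongly connected, or undirected and infinitely jointly connected. We give one short proof of both statements under the same hypotheses. It uses a bounded measure of disagreement that always doubles at some later time, up to a vanishing error, and therefore tends to zero. No induction over the agents, sorting of trajectories or transition matrix is needed. The same inequality yields their results on weakly Lipschitz dynamics under uniform connectivity, and the leader-follower versions for convex Lyapunov functions.
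\end{abstract}

\section{Introduction}
Let $N\ge2$ agents, indexed by $\V=\{1,\dots,N\}$, have states $x_i(t)\in\R^n$ that obey
\begin{equation}\label{sys}
\dot x_i=f(t,x_i)+\sum_{j\neq i}a_{ij}(t)(x_j-x_i),\qquad i\in\V .
\end{equation}
The inherent dynamics $f$ is continuous in the state and piecewise continuous in time. A piecewise constant signal $\sigma$ selects a digraph $\G_{\sigma(t)}$ on $\V$. The piecewise continuous weight $a_{ij}(t)$ is positive when the arc $(j,i)$ from $j$ to $i$ is present, and zero otherwise.

The main result of Yang et al.\ \cite[Theorems 1 and 2]{YMSHJ} concerns the case where $f$ has a convex Lyapunov function $\varphi$. It says that all $\varphi(x_i(t))$ converge to one value under either of two joint connectivity conditions. Each condition has its own proof by contradiction, which carries an estimate from agent to agent and distinguishes two cases at every stage.

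By convexity, the functions $y_i=\varphi(x_i)$ satisfy
\begin{equation}\label{di}
\dot y_i\le\sum_{j\ne i}a_{ij}(t)(y_j-y_i),\qquad i\in\V .
\end{equation}
The closest later work studies this inequality in its own right. Proskurnikov and Cao \cite[Theorems 9 and 11]{PC} prove consensus of its bounded solutions for uniformly strongly connected graphs and for cut-balanced, infinitely strongly connected graphs. These two theorems imply the result of \cite{YMSHJ}. Their proofs sort the components by a time-dependent permutation, as in Hendrickx and Tsitsiklis \cite{HT}. Proskurnikov and Calafiore \cite{PCa} also allow delays. They use a backward induction on the sorted components, with a contradiction argument at each stage and, for reciprocal graphs, a lower bound on transition matrices. The results of \cite{PC,PCa} need no dwell time, and we do not claim their additional generality.

Our purpose is to prove the result of \cite{YMSHJ} with a single estimate across a single cut. For a suitable constant $q>0$ we consider
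\[
W=\max_{\emptyset\ne S\subseteq\V}\,q^{N-|S|}\Big(\max_{i\in\V}y_i-\max_{i\in S}y_i\Big).
\]
Take a set $S$ that attains the maximum, and wait until it influences an outside agent. Adding this agent to $S$ may shrink the gap in parentheses, but the larger weight makes up for the loss twice over. So $W$ doubles, up to the decrease of $\max_i y_i$, which tends to zero. Since $W$ is bounded, it must vanish in the limit.

The contribution is the function $W$ and this doubling argument, which replace the inductions above and serve both connectivity conditions. The other ingredients are known, and we prove them again in a few lines. The cut estimate is a one-sided form of Moreau's \cite[Lemma 1]{Mo}, which he applies over $N-1$ successive time windows. Waiting for an edge across a cut of an undirected graph is a device of \cite{SJH,YMSHJ}. Geometric weights appear in \cite{HT}, in sums of sorted components that are monotone because of cut-balance. Here they enter a maximum, which need not be monotone and requires no balance.

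Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them; the whole proof of the main result is in Section~\ref{sec:main}. Section~\ref{sec:lf} treats networks with a leader, and Section~\ref{sec:concl} concludes.

\section{Problem Definition and Main Results}\label{sec:results}
\subsection{Problem Set-up}
We keep the standing hypotheses of \cite{YMSHJ}. Switching instants of $\sigma$ are at least $\tau_D>0$ apart, and the weight of every present arc lies in a fixed interval $[a_*,a^*]$ with $a_*>0$. We take $\sigma$ to be right-continuous. A graph is \emph{undirected} if it contains the reverse of each of its arcs; the two weights may differ. Solutions are locally absolutely continuous functions on $[t_0,\infty)$, where $t_0\ge0$, and differential relations hold almost everywhere. For an interval $I$, the graph $\G(I)$ consists of all arcs present at some time in $I$.

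\begin{definition}
The switching graph is \emph{uniformly jointly strongly connected} if, for some $T>0$, all graphs $\G([t,t+T))$, $t\ge0$, are strongly connected. An undirected switching graph is \emph{infinitely jointly connected} if all graphs $\G([t,\infty))$, $t\ge0$, are connected.
\end{definition}

\begin{definition}\label{def:sync}
System \eqref{sys} achieves \emph{global asymptotic $\varphi$-synchronization} if along every solution the functions $\varphi(x_i(t))$ have a common finite limit. Put $\Delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|^2$. The system achieves \emph{global asymptotic synchronization} if $\Delta(t)\to0$ along every solution. It achieves \emph{global exponential synchronization} if $\Delta(t)\le\gamma e^{-\nu(t-t_0)}\Delta(t_0)$ for constants $\gamma\ge1$ and $\nu>0$ independent of $t_0$ and of the solution.
\end{definition}

Theorems~\ref{t1}--\ref{t4} below are those of \cite{YMSHJ}, with the same numbering.

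\subsection{Non-expansive Inherent Dynamics}
\begin{assumption}\label{a1}
The function $\varphi:\R^n\to\R$ is $C^1$, convex, positive definite and radially unbounded, and $\langle\nabla\varphi(\eta),f(t,\eta)\rangle\le0$ for all $t$ and $\eta$.
\end{assumption}

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, uniform joint strong connectivity implies global asymptotic $\varphi$-synchronization of \eqref{sys}.
\end{theorem}

\begin{theorem}\label{t2}
Under Assumption~\ref{a1}, the same conclusion holds if the graph is undirected for $t\ge t_0$ and infinitely jointly connected.
\end{theorem}

\subsection{From $\varphi$-synchronization to State Synchronization}
\begin{theorem}\label{t3}
Suppose that Assumption~\ref{a1} holds with $\varphi$ strongly convex, and that $f$ is bounded on $[0,\infty)\times K$ for every bounded $K\subset\R^n$. If the graph is fixed and strongly connected, then \eqref{sys} achieves global asymptotic synchronization.
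\end{theorem}

The quadratic bounds on $\varphi$ assumed in \cite[Theorem 3]{YMSHJ} are not needed.

\subsection{Lipschitz Inherent Dynamics}
\begin{assumption}\label{a2}
For some $L>0$, we have $\|f(t,\eta)-f(t,\zeta)\|\le L\|\eta-\zeta\|$ for all $t,\eta,\zeta$.
\end{assumption}

\begin{theorem}\label{t4}
Let the graph be uniformly jointly strongly connected. There is $\rho_*>0$, depending only on $N,a_*,a^*,T,\tau_D$, such that Assumption~\ref{a2} with $L<\rho_*/2$ implies global exponential synchronization of \eqref{sys}.
\end{theorem}

\section{Proofs of the Main Results}\label{sec:proofs}
\subsection{Proof of Theorems~\ref{t1} and \ref{t2}}\label{sec:main}
An arc $(j,i)$ \emph{leaves} a set $S$ if $j\in S$ and $i\notin S$, and \emph{enters} $S$ if $j\notin S$ and $i\in S$. Put $T_0=T+2\tau_D$ in the setting of Theorem~\ref{t1} (the uniform case), and $T_0=2\tau_D$ in that of Theorem~\ref{t2} (the undirected case). Connectivity is used only through the following observation.

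\begin{lemma}\label{l1}
In either case, for every $s\ge t_0$ and every nonempty $S\subsetneq\V$ there is $t\ge s+\tau_D$ such that
\begin{itemize}
\item[(a)] some arc leaving $S$ is present throughout $(t-\tau_D,t)$;
\item[(b)] the times in $[s,t]$ at which an arc enters $S$ have total length at most $T_0$.
\end{itemize}
In the uniform case one can take $t\le s+T_0$.
\end{lemma}

\begin{proof}
In the uniform case, an arc leaves $S$ at some time $r\in[s+\tau_D,s+\tau_D+T)$. By the dwell time, it is present on an interval $(t-\tau_D,t)$ with $r\le t\le r+\tau_D$. Then $t\le s+T_0$, which gives (b).

In the undirected case, cut $[s,\infty)$ at the switching instants. Only the first piece can be shorter than $\tau_D$. Edges join $S$ to its complement at arbitrarily late times, so there is an earliest piece of length at least $\tau_D$ that carries such an edge. Let $t-\tau_D$ be its left endpoint. Before that time, an arc can enter $S$ only during a first piece shorter than $\tau_D$, which gives (b).
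\end{proof}

\begin{lemma}\label{l2}
In either case, any nonnegative functions $y_1,\dots,y_N$ satisfying \eqref{di} converge to a common finite limit.
\end{lemma}

\begin{proof}
Write $M_S=\max_{i\in S}y_i$ and $M=M_\V$, and set
\[
\lambda=(N-1)a^*,\qquad q=\tfrac12\,a_*\tau_D\,e^{-\lambda(T_0+\tau_D)},\qquad
W=\max_{\emptyset\ne S\subseteq\V}q^{N-|S|}(M-M_S).
\]
Note that $2q\le e^{-\lambda T_0}<1$, because $a_*\tau_D\le\lambda\tau_D\le e^{\lambda\tau_D}$.

\smallskip\noindent\emph{Step 1: maxima.}
Each $M_S$ is locally absolutely continuous. At almost every time, $M_S$ and all $y_i$ are differentiable. If $i\in S$ attains $M_S$ at such a time, then $M_S-y_i$ has a minimum there, so $\dot M_S=\dot y_i$. For this $i$, the terms of \eqref{di} with $j\in S$ are nonpositive. Hence
\begin{equation}\label{max}
\dot M_S\le\lambda(M-M_S),\qquad\text{and}\qquad \dot M_S\le0\ \text{ while no arc enters }S .
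\end{equation}
Taking $S=\V$ shows that $M$ is nonincreasing, so it has a limit $d\ge0$. Also $0\le W\le M(t_0)$.

\smallskip\noindent\emph{Step 2: one cut.}
Fix $s\ge t_0$ and a set $S$ attaining $W(s)$. Since $\V$ contributes zero to the maximum, we may take $S\ne\V$. Let $t$ and the arc $(j,i)$ be given by Lemma~\ref{l1}. Put $c=M(s)$ and $g=c-M_S(s)$. As $M\le c$ after time $s$, integrating \eqref{max} and using (b) gives
\[
c-M_S\ge e^{-\lambda T_0}g\ge2qg\qquad\text{on }[s,t].
\]
All $c-y_k$ are nonnegative, and $j\in S$. So on $(t-\tau_D,t)$, by \eqref{di} and (a),
\[
(c-y_i)'\ \ge\ a_{ij}(c-y_j)-\lambda(c-y_i)\ \ge\ a_*e^{-\lambda T_0}g-\lambda(c-y_i).
\]
Integrating from $c-y_i(t-\tau_D)\ge0$ gives $c-y_i(t)\ge2qg$. Thus $c-M_{S'}(t)\ge2qg$ for $S'=S\cup\{i\}$.

\smallskip\noindent\emph{Step 3: doubling.}
Multiplying the last inequality by $q^{N-|S'|}\le1$, we obtain
\begin{equation}\label{double}
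2W(s)\ \le\ q^{N-|S'|}\big(M(s)-M_{S'}(t)\big)\ \le\ W(t)+M(s)-M(t).
\end{equation}
Let $s\to\infty$. Since $t\ge s$ and $M$ converges, $2\limsup W\le\limsup W<\infty$, so $W\to0$. The singletons in the definition of $W$ give $0\le M-y_k\le q^{1-N}W$. Hence $y_k\to d$ for every $k$.
\end{proof}

Now let $y_i=\varphi(x_i)\ge0$ along a solution of \eqref{sys}. Assumption~\ref{a1} gives
\[
\dot y_i\le\sum_{j\ne i}a_{ij}\langle\nabla\varphi(x_i),x_j-x_i\rangle\le\sum_{j\ne i}a_{ij}(y_j-y_i),
\]
where the second inequality is convexity. Lemma~\ref{l2} proves Theorems~\ref{t1} and \ref{t2}.\qed

\begin{remark}\label{r:bounded}
Step 1 applies on any interval of existence and gives $\varphi(x_i)\le M(t_0)$. Under Assumption~\ref{a1}, solutions are therefore bounded and cannot escape in finite time.
\end{remark}

\subsection{Proof of Theorem~\ref{t3}}
We integrate the slack in \eqref{di}, as in \cite[Remark 4 and Theorem 18]{PC}. Strong convexity gives a constant $m>0$ with
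\[
m\sum_{j\ne i}a_{ij}\|x_j-x_i\|^2\le\sum_{j\ne i}a_{ij}(y_j-y_i)-\dot y_i .
\]
By Theorem~\ref{t1}, the integral of the right side over $[t,t+1]$ tends to zero. So $\int_t^{t+1}\|x_j-x_i\|^2\to0$ for every arc $(j,i)$. The states are bounded by Remark~\ref{r:bounded}, and so are their derivatives by \eqref{sys}. The integrand is therefore uniformly continuous, and it tends to zero. Summing the differences $x_j-x_i$ along paths extends this to all pairs of agents.\qed

\subsection{Proof of Theorem~\ref{t4}}
When one component vanishes, \eqref{double} also gives a rate.

\begin{lemma}\label{l3}
In the uniform case of Lemma~\ref{l2}, suppose that some $y_k$ is identically zero. Then $M(t)\le4e^{-\rho(t-t_0)}M(t_0)$ for $t\ge t_0$, where $\rho=q^{N-1}/T_0$.
\end{lemma}

\begin{proof}
Put $p=q^{N-1}\le\frac12$ and $U=M-W$. We have $pM\le W\le qM$, so $M/2\le U\le M$. By \eqref{double}, for every $s$ there is $t\in[s,s+T_0]$ with $U(t)\le U(s)-W(s)\le(1-p)U(s)$. Since $M$ is nonincreasing, $M(t_0+\ell T_0)\le2e^{-p\ell}M(t_0)$ for all integers $\ell\ge0$. The claim follows from $2e^p\le4$.
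\end{proof}

Following \cite{YMSHJ}, let $y_{ij}=e^{-2L(t-t_0)}\|x_i-x_j\|^2$. Assumption~\ref{a2} and the convexity of $\|\cdot\|^2$ give
\begin{equation}\label{pairs}
\dot y_{ij}\le\sum_{k\ne i}a_{ik}(y_{kj}-y_{ij})+\sum_{k\ne j}a_{jk}(y_{ik}-y_{ij}).
\end{equation}
This is \eqref{di} on the Cartesian product of $\G_{\sigma(t)}$ with itself, whose arcs change one coordinate along an arc of $\G_{\sigma(t)}$. The product has $N^2$ nodes and the same dwell time and weight bounds. It is uniformly jointly strongly connected with the same $T$, and $y_{ii}\equiv0$. Let $\rho_*$ be the rate that Lemma~\ref{l3} gives for it. Then $\Delta(t)\le4e^{-(\rho_*-2L)(t-t_0)}\Delta(t_0)$.\qed

\begin{remark}
The statement of \cite[Theorem 4]{YMSHJ} leaves $\rho_*$ unspecified. The value just obtained can be smaller than the one in its proof. Appendix~\ref{app} recovers that value as well.
\end{remark}

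\section{Leader-follower Networks}\label{sec:lf}
Add a leader with $\dot x_0=f(t,x_0)$, and add $b_i(t)(x_0-x_i)$ to the right side of \eqref{sys}. The piecewise continuous weight $b_i$ is at least $b_*>0$ when the arc $(0,i)$ is present, and zero otherwise. The dwell time now applies to the enlarged graph. This graph is \emph{uniformly} (respectively \emph{infinitely}) \emph{jointly leader connected} if node $0$ reaches all nodes in its union over every interval $[t,t+T)$ (respectively $[t,\infty)$). Synchronization is defined as in Definition~\ref{def:sync}, with $\Delta=\max_i\|x_i-x_0\|^2$.

\begin{assumption}\label{a3}
The function $\varphi_*:\R^n\to\R$ is $C^1$, convex, positive definite and radially unbounded, and $\langle\nabla\varphi_*(\eta-\zeta),f(t,\eta)-f(t,\zeta)\rangle\le0$ for all $t,\eta,\zeta$.
\end{assumption}

The corresponding assumption in the arXiv text of \cite{YMSHJ} does not list convexity, but the proofs there use it, and so do we. The next statement collects \cite[Theorems 5--7]{YMSHJ}.

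\begin{theorem}\label{t5}
Under Assumption~\ref{a3}, the leader-follower network achieves global asymptotic synchronization if
\begin{itemize}
\item[(i)] it is uniformly jointly leader connected, or
\item[(ii)] it is infinitely jointly leader connected and the graph of the followers is undirected.
\end{itemize}
Under Assumption~\ref{a2} and (i), it achieves global exponential synchronization if $L<\hat\rho_*/2$, for some $\hat\rho_*>0$ depending only on $N,a_*,a^*,b_*,T,\tau_D$.
\end{theorem}

\begin{proof}
Take $y_i=\varphi_*(x_i-x_0)$ under Assumption~\ref{a3}, and $y_i=e^{-2L(t-t_0)}\|x_i-x_0\|^2$ under Assumption~\ref{a2}. By convexity, \eqref{di} holds on the enlarged graph. Since $y_0\equiv0\le y_i$, it remains true if we lower the weight of each arc $(0,i)$ to $b_*$, and if we add any arcs of weight $b_*$ into node $0$. In case (i), add all arcs $(i,0)$ permanently; the graph becomes uniformly jointly strongly connected. In case (ii), add $(i,0)$ whenever $(0,i)$ is present; the graph becomes undirected and infinitely jointly connected.

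Under Assumption~\ref{a3}, Lemma~\ref{l2} gives $\varphi_*(x_i-x_0)\to0$, hence $x_i-x_0\to0$. Under Assumption~\ref{a2} and (i), Lemma~\ref{l3} gives a rate $\hat\rho_*$ with $\Delta(t)\le4e^{-(\hat\rho_*-2L)(t-t_0)}\Delta(t_0)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Both $\varphi$-synchronization theorems of \cite{YMSHJ} follow, under their original hypotheses, from the inequality $2W(s)\le W(t)+M(s)-M(t)$. The function $W$ selects the one cut that has to be examined, so no estimate is passed from agent to agent. Applied to pairs of agents, or to a graph with extra arcs into the leader, the same inequality gives the Lipschitz and leader-follower results. It would be interesting to find an equally short argument for cut-balanced graphs without a dwell time.

\begin{thebibliography}{9}
\bibitem{YMSHJ} T. Yang, Z. Meng, G. Shi, Y. Hong and K. H. Johansson, ``Network synchronization with nonlinear dynamics and switching interactions,'' \emph{IEEE Trans. Automat. Control}, vol.~61, 2016. Numbering refers to arXiv:1401.6541.
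\bibitem{PC} A. V. Proskurnikov and M. Cao, ``Differential inequalities in multi-agent coordination and opinion dynamics modeling,'' \emph{Automatica}, vol.~85, 2017. Numbering refers to arXiv:1610.03373.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013. arXiv:1102.2361.
\bibitem{PCa} A. V. Proskurnikov and G. Calafiore, ``New results on delay robustness of consensus algorithms,'' arXiv:2009.02714, 2020.
\bibitem{Mo} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.
\bibitem{SJH} G. Shi, K. H. Johansson and Y. Hong, ``Reaching an optimal consensus: dynamical systems that compute intersections of convex sets,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013.
\end{thebibliography}

\appendix
\section{The Constant in Theorem~\ref{t4}}\label{app}
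With $\lambda=(N-1)a^*$, $T_0=T+2\tau_D$ and $\alpha=(2N-3)a^*+a_*$, the proof in \cite{YMSHJ} gives
\[
\rho_*=\frac{-\ln(1-\beta_*^{N-1})}{(N-1)T_0},\qquad
\beta_*=\frac{a_*}{\alpha}\,(1-e^{-\alpha\tau_D})\,e^{-2\lambda(N-1)T_0}.
\]
We recover this value by the usual propagation over $N-1$ windows \cite{Mo,YMSHJ}. None of the proofs above depends on this appendix.

Let $D=\max_{i,j}y_{ij}$, which is nonincreasing by \eqref{pairs} and Step 1 of Lemma~\ref{l2}. Fix $s$ and $i$, and put $z_j(t)=e^{2\lambda(t-s)}(D(s)-y_{ij}(t))\ge0$ for $t\ge s$. Then $z_i(s)=D(s)$, and \eqref{pairs} gives
\[
\dot z_j\ge\sum_{k\ne j}a_{jk}z_k\ge0 .
\]
Let $\mu=\min\{1,a_*\tau_D\}$ and $S_\ell=\{j:z_j(s+\ell T_0)\ge\mu^\ell D(s)\}$. Then $i\in S_0$ and $S_\ell\subseteq S_{\ell+1}$. If $S_\ell\ne\V$, Lemma~\ref{l1} gives an arc $(k,j)$ that leaves $S_\ell$ for a time $\tau_D$ within $[s+\ell T_0,s+(\ell+1)T_0]$, and so $j\in S_{\ell+1}$. Hence $S_{N-1}=\V$. Since $i$ was arbitrary and $\mu e^{-2\lambda T_0}\ge\beta_*$,
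\[
D(s+(N-1)T_0)\le\big(1-(\mu e^{-2\lambda T_0})^{N-1}\big)D(s)\le(1-\beta_*^{N-1})D(s).
\]
It follows that $\Delta(t)\le(1-\beta_*^{N-1})^{-1}e^{-(\rho_*-2L)(t-t_0)}\Delta(t_0)$ with the value of $\rho_*$ displayed above.

\end{document}
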